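# A Second-Moment Proof of the Sobolev Norm Learning Rates for Regularized Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischer and Steinwart bounded the error of regularized least-squares regression in a scale of norms between the $L_2$-norm and the RKHS norm. Their assumptions include a bounded kernel, polynomial eigenvalue decay, a source condition, and an $L_\infty$-embedding property. We give a short, self-contained proof of the main theorem of their 2017 paper, which asserts uniform rates in probability. The random part of the proof consists of the normal equation and one application each of the Cauchy–Schwarz and Markov inequalities. It uses no exponential inequality and inverts no operator. The noise only needs a bounded conditional variance, and the target function may be unbounded. A separate second-moment argument gives the faster rates of the 2020 journal version, again in probability. We do not recover exponential confidence bounds.

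## 1. Introduction

Let $D=((x_l,y_l))_{l=1}^n$ consist of independent observations from a distribution $P$ on $X\times\mathbb R$, from which we wish to recover the conditional mean $f_P^*(x)=\mathbb E(y|x)$. For a reproducing kernel Hilbert space (RKHS) $H$ and $\lambda>0$, the least-squares support vector machine (LS-SVM), or kernel ridge estimator, is

$$f_{D,\lambda}=\operatorname*{argmin}_{f\in H}\Big\{\lambda\|f\|_H^2+\frac1n\sum_{l=1}^n(y_l-f(x_l))^2\Big\}.\tag{1}$$

Fischer and Steinwart [3, Theorem 3.3] proved rates for $f_{D,\lambda}-f_P^*$ in the power spaces $[H]_\nu^\gamma$, $0\le\gamma\le1$, where $\nu$ is the marginal of $P$ on $X$. They deduced their Sobolev norm and $L_\infty$-rates from this theorem. It allows $f_P^*\notin H$ and rests on three structural hypotheses:

(i) *eigenvalue decay* of order $i^{-1/p}$ for the integral operator of the kernel,

(ii) a *source condition* $f_P^*\in[H]_\nu^\beta$,

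(iii) an *embedding property* $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$, which goes back to [13].

We prove the theorem for its whole parameter range by the following argument. Take an orthonormal basis of $H$ for the squared norm $\|f\|_{L_2(\nu)}^2+\lambda\|f\|_H^2$, and append the rescaled population residual as one more function. The normal equation then expresses the estimation error through a single array of centered empirical means. The error is small as soon as the squares of these means sum to at most $1/2$, and the expectation of that sum takes one line to bound.

Table 1 compares this with the existing proofs that we know.

| publication | tools for the random part | noise | $f_P^*$ bounded |
|---|---|---|---|
| Fischer and Steinwart [3] | resolvent factorization, Neumann series, Hilbert space Bernstein inequality applied twice | all moments | required |
| Fischer and Steinwart [4] | as in [3], with one application replaced by an operator norm Bernstein inequality | all moments | required |
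| Zhang, Li, and Lin [15] | Bernstein inequalities as in [4], an $L_q$-embedding, truncation | all moments | not required |
| Theorem 3.2 | Cauchy–Schwarz and Markov inequalities | variance | not required |

*Table 1: Proofs of power norm rates under the embedding property. The papers [4, 15] have faster rates than [3] for $\beta\le\alpha$. Theorem 3.3 treats these rates.*

Two other approaches reach part of the parameter range. Mourtada and Rosasco [11] give an elementary analysis by exchangeability and operator convexity. It concerns the $L_2$-error for $f_P^*\in H$, and its bias term does not exploit $\beta>1$. Kalogridis [9] treats general convex losses under a variance assumption, using symmetrization and contraction. His $L_2$-bound needs $\alpha<\beta$ in the misspecified case, and its variance term involves a supremum in place of the effective dimension.

The closest ancestor of our method is the smoothing spline literature, see Cox and O'Sullivan [2], Gu and Qiu [8], Lin [10], and Gu [7, Chapter 9]. The $\lambda$-dependent norm comes from there. So does the idea of bounding an empirical bilinear form by a basis expansion, the Cauchy–Schwarz inequality, and the variances of the entries. In [7, 8, 10] these variances are controlled by uniform bounds on the basis functions or on their fourth moments, and a linearized estimator is analyzed separately. We sum the variances before estimating them, so that the embedding property suffices, and the appended residual merges the two steps into one.

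Section 2 fixes the notation, Section 3 states and discusses the results, and Section 4 contains the proofs.

## 2. Preliminaries

**Setting** Throughout, $H$ is a separable RKHS on a measurable space $X$ with a bounded, measurable kernel $k$, and $P$ satisfies $\int y^2\,\mathrm dP<\infty$. We use the same symbol for a function and its $\nu$-equivalence class, and $\mathbb E$ denotes expectation over $D\sim P^n$. For a square-integrable function $g$ on $X\times\mathbb R$ we put

$$\delta_D(g):=\frac1n\sum_{l=1}^n g(x_l,y_l)-\int g\,\mathrm dP,\qquad\text{so that}\qquad \mathbb E\,\delta_D(g)^2\le\frac1n\int g^2\,\mathrm dP.\tag{2}$$

We bound each error event by including it in a measurable event. Our statements therefore hold for outer probabilities, and hence for any completion of $P^n$.

**Power Spaces** The natural map $H\to L_2(\nu)$ is compact. Let $[H]_\nu^0$ be the closure of its range. The spectral theorem, see e.g. [14, Lemma 2.12], provides at most countably many numbers $\mu_1\ge\mu_2\ge\dots>0$ and functions $e_i\in H$ that form an orthonormal basis (ONB) of $[H]_\nu^0$ and satisfy

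$$\int fe_i\,\mathrm d\nu=\mu_i\langle f,e_i\rangle_H,\qquad f\in H.\tag{3}$$

We write $\hat f_i:=\int fe_i\,\mathrm d\nu$. For $s\ge0$, the power space $[H]_\nu^s$ consists of those $f\in[H]_\nu^0$ for which

$$\|f\|_s^2:=\sum_i\mu_i^{-s}\hat f_i^{\,2}<\infty.$$

In particular, $\|\cdot\|_0$ is the $L_2(\nu)$-norm.

**Regularized Norm** Let $H_\lambda$ be the space $H$ with the equivalent inner product

$$\langle f,g\rangle_{H_\lambda}:=\int fg\,\mathrm d\nu+\lambda\langle f,g\rangle_H.$$

Since $k$ is bounded, convergence in $H_\lambda$ implies uniform convergence. The population solution $f_{P,\lambda}\in H$ is defined through the Riesz representation theorem by

$$\langle f_{P,\lambda},g\rangle_{H_\lambda}=\int y\,g(x)\,\mathrm dP(x,y),\qquad g\in H.\tag{4}$$

Parseval's identity for the evaluation functional shows that every ONB $(\phi_j)$ of $H_\lambda$ satisfies

$$K_\lambda(x):=\sup_{\|f\|_{H_\lambda}\le1}f(x)^2=\sum_j\phi_j(x)^2,\qquad x\in X.\tag{5}$$

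Finally, we set

$$\mathcal N_\lambda:=\int K_\lambda\,\mathrm d\nu,\qquad V_\lambda:=\int K_\lambda(x)\,(y-f_{P,\lambda}(x))^2\,\mathrm dP(x,y).$$

## 3. Assumptions and Results

**Assumptions** All bounds are uniform over the following class.

**3.1 Assumption (Probability Measures)**
*Fix $A,B,C,\sigma>0$, $0<p\le\alpha\le1$, and $0<\beta\le2$. Let $\mathfrak P$ be the set of distributions $P$ on $X\times\mathbb R$ with $\int y^2\,\mathrm dP<\infty$ such that*

*(i) $\mu_i\le Ci^{-1/p}$ for all $i$,*

*(ii) $f_P^*\in[H]_\nu^\beta$ and $\|f_P^*\|_\beta^2\le B$,*

*(iii) $\|f\|_{L_\infty(\nu)}\le A\|f\|_\alpha$ for all $f\in[H]_\nu^\alpha$,*

*(iv) $\int(y-f_P^*(x))^2\,P(\mathrm dy|x)\le\sigma^2$ for $\nu$-almost all $x$.*

The class $\mathfrak P_{H,\beta,\alpha,p}$ of [3] is contained in $\mathfrak P$. It additionally requires a $\nu$-complete $\sigma$-algebra, a bound on $\|f_P^*\|_{L_\infty(\nu)}$, and Bernstein bounds on all higher conditional moments of the noise. We put $C_p:=C^p/(1-p)$ for $p<1$ and $C_1:=A^2$.

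**Upper Rates** By this inclusion, the next theorem contains [3, Theorem 3.3].

**3.2 Theorem ($[H]_\nu^\gamma$-Learning Rates)**
*Let $H$ be a separable RKHS with a bounded, measurable kernel, let $\mathfrak P$ be as in Assumption 3.1, and let $0\le\gamma\le1$ with $\gamma<\beta$. For all $P\in\mathfrak P$, $n\ge1$, $\lambda>0$, and $\tau\ge4B$,*

$$P^n\Big(\|f_{D,\lambda}-f_P^*\|_\gamma^2>\tau\lambda^{\beta-\gamma}\Big)\le\frac{2A^2C_p}{n\lambda^{\alpha+p}}+\frac8\tau\Big(\frac{\sigma^2C_p}{n\lambda^{\beta+p}}+\frac{A^2B}{n\lambda^\alpha}\Big).\tag{6}$$

*Consequently,*

$$\lim_{\tau\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathfrak P}P^n\Big(\|f_{D,\lambda_n}-f_P^*\|_\gamma^2>\tau a_n\Big)=0\tag{7}$$

*in each of the following cases:*

*(i) $\beta\le\alpha$, $\lambda_n\asymp\big(\frac{\log n}{n}\big)^{\frac1{\alpha+p}}$, and $a_n=\big(\frac{\log n}{n}\big)^{\frac{\beta-\gamma}{\alpha+p}}$,*

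*(ii) $\beta>\alpha$, $\lambda_n\asymp n^{-\frac1{\beta+p}}$, and $a_n=n^{-\frac{\beta-\gamma}{\beta+p}}$.*

For $\beta>\alpha$, the choice $\gamma=\alpha$ gives the rate $n^{-(\beta-\alpha)/(\beta+p)}$ for the squared $L_\infty(\nu)$-error.

**Faster Upper Rates** The journal version [4] improves the case $\beta\le\alpha$ by means of a Bernstein inequality for operators. Second moments also suffice for these rates. The next result plays no role in the proof of Theorem 3.2.

**3.3 Theorem (Faster $[H]_\nu^\gamma$-Learning Rates)**
*For $H$, $\mathfrak P$, and $\gamma$ as in Theorem 3.2, statement (7) also holds in each of the following cases:*

*(i) $\beta+p\le\alpha$, $\lambda_n\asymp\big(\frac{\log^\rho n}{n}\big)^{\frac1\alpha}$, and $a_n=\big(\frac{\log^\rho n}{n}\big)^{\frac{\beta-\gamma}\alpha}$ for a fixed $\rho>1$,*

*(ii) $\beta+p>\alpha$, $\lambda_n\asymp n^{-\frac1{\beta+p}}$, and $a_n=n^{-\frac{\beta-\gamma}{\beta+p}}$.*

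**Discussion** The deterministic estimates in Lemma 4.1 are known from [1, 3, 4], and we reprove them for completeness. The simplification lies in Lemma 4.2. It takes the place of Theorem 5.3, Lemmas 5.6 and 5.7, Theorem A.2, and Corollary A.3 of [3]. With them go the empirical covariance operator, its resolvent, the Neumann series, and all vector-valued integration. Moreover, the residual enters only through its second moment $V_\lambda$. The $L_\infty$-estimate of $f_P^*-f_{P,\lambda}$ in [3, Lemma 5.8], with its case distinction, is therefore not needed, nor is the truncation in [15].

The auxiliary oracle inequality of [3] and the theorems of [4, 15] have exponentially small failure probabilities. That feature relies on their stronger noise assumption and is not part of [3, Theorem 3.3]. We do not claim it, and we do not revisit the lower rates.

## 4. Proofs

### Upper Rates

We begin with the estimates that do not involve the sample.

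**4.1 Lemma (Population Estimates)**
*For $P\in\mathfrak P$ and $\lambda>0$ we have*

*(i) $\|f\|_s^2\le\lambda^{-s}\|f\|_{H_\lambda}^2$ for $f\in H$ and $0\le s\le1$,*

*(ii) $\|f_P^*-f_{P,\lambda}\|_s^2\le B\lambda^{\beta-s}$ for $0\le s\le\beta$,*

*(iii) $K_\lambda\le A^2\lambda^{-\alpha}$ $\nu$-almost surely,*

*(iv) $\mathcal N_\lambda\le C_p\lambda^{-p}$ and $V_\lambda\le\sigma^2C_p\lambda^{-p}+A^2B\lambda^{\beta-\alpha}$.*

*Proof.* Put $w_i:=\mu_i/(\mu_i+\lambda)$. By (3), $\langle f,e_i\rangle_{H_\lambda}=\hat f_i/w_i$ for $f\in H$, so $(\sqrt{w_i}\,e_i)$ is orthonormal in $H_\lambda$. Since $\min\{1,u\}\le u^t$ for $u>0$ and $0\le t\le1$,

$$w_i\le(\mu_i/\lambda)^t\qquad\text{and}\qquad1-w_i\le(\lambda/\mu_i)^t.\tag{8}$$

(i) By (8) and Bessel's inequality, $\lambda^s\|f\|_s^2\le\sum_i\hat f_i^{\,2}/w_i\le\|f\|_{H_\lambda}^2$.

(ii) Taking $g=e_i$ in (4) shows that the $i$-th coefficient of $f_P^*-f_{P,\lambda}$ is $1-w_i$ times that of $f_P^*$. Now (8) with $t=(\beta-s)/2$ gives $\mu_i^{-s}(1-w_i)^2\le\lambda^{\beta-s}\mu_i^{-\beta}$.

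(iii) By the embedding property and (i), each $f$ in the unit ball of $H_\lambda$ satisfies $f^2\le A^2\lambda^{-\alpha}$ almost surely. The supremum in (5) can be restricted to a countable dense subset of this ball.

(iv) Complete $(\sqrt{w_i}\,e_i)$ to an ONB of $H_\lambda$. Each added function $f$ has $\hat f_i=0$ for all $i$, and so vanishes almost surely. For $p<1$, (5) therefore gives

$$\mathcal N_\lambda=\sum_iw_i\le\int_0^\infty\min\{1,C\lambda^{-1}u^{-1/p}\}\,\mathrm du=C_p\lambda^{-p}.$$

For $p=1$ we have $\alpha=1$, and the bound follows from (iii). Finally, conditioning on $x$ yields

$$V_\lambda\le\sigma^2\mathcal N_\lambda+\int K_\lambda\,(f_P^*-f_{P,\lambda})^2\,\mathrm d\nu,$$

and we apply (iii) and (ii) with $s=0$. □

The next lemma is the entire random part of the proof. It does not use Assumption 3.1.

**4.2 Lemma (Estimation Error)**
*For all $n\ge1$ and $\lambda,r>0$,*

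$$P^n\big(\|f_{D,\lambda}-f_{P,\lambda}\|_{H_\lambda}>r\big)\le\frac2n\Big(\int K_\lambda^2\,\mathrm d\nu+\frac{V_\lambda}{r^2}\Big).$$

*Proof.* The normal equation of (1) reads $\lambda\langle f_{D,\lambda},g\rangle_H=\frac1n\sum_l(y_l-f_{D,\lambda}(x_l))g(x_l)$ for $g\in H$. Adding $\int f_{D,\lambda}g\,\mathrm d\nu$ and subtracting (4), we obtain

$$\langle f_{D,\lambda}-f_{P,\lambda},g\rangle_{H_\lambda}=\delta_D\big((y-f_{D,\lambda})\,g\big).\tag{9}$$

Expand $f_{D,\lambda}-f_{P,\lambda}=\sum_{j\ge1}c_j\phi_j$ in a fixed ONB of $H_\lambda$, and define

$$\phi_0(x,y):=\frac{y-f_{P,\lambda}(x)}r,\qquad Z:=\sum_{i\ge1}\sum_{j\ge0}\delta_D(\phi_i\phi_j)^2.$$

Then $y-f_{D,\lambda}=r\phi_0-\sum_{j\ge1}c_j\phi_j$, and the series converges uniformly. Hence (9) with $g=\phi_i$ becomes

$$c_i=r\,\delta_D(\phi_i\phi_0)-\sum_{j\ge1}c_j\,\delta_D(\phi_i\phi_j).\tag{10}$$

The Cauchy–Schwarz inequality and summation over $i$ give

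$$\|c\|_{\ell_2}^2\le\big(r^2+\|c\|_{\ell_2}^2\big)\,Z.$$

Thus $\|c\|_{\ell_2}>r$ forces $Z>1/2$. By Markov's inequality this has probability at most $2\,\mathbb EZ$, and (2) and (5) show that

$$\mathbb EZ\le\frac1n\int\sum_{i\ge1}\phi_i^2\sum_{j\ge0}\phi_j^2\,\mathrm dP=\frac1n\Big(\int K_\lambda^2\,\mathrm d\nu+\frac{V_\lambda}{r^2}\Big).\qquad\square$$

*Proof of Theorem 3.2.* Choose $r^2:=\tau\lambda^\beta/4$. Since $\tau\ge4B$, the triangle inequality and Lemma 4.1(i), (ii) give

$$\|f_{D,\lambda}-f_{P,\lambda}\|_{H_\lambda}\le r\quad\Longrightarrow\quad\|f_{D,\lambda}-f_P^*\|_\gamma\le\lambda^{-\gamma/2}r+\sqrt{B\lambda^{\beta-\gamma}}\le\sqrt{\tau\lambda^{\beta-\gamma}}.\tag{11}$$

By Lemma 4.1(iii), (iv), we have $\int K_\lambda^2\,\mathrm d\nu\le A^2C_p\lambda^{-\alpha-p}$. Inserting this and the bound on $V_\lambda$ into Lemma 4.2 proves (6).

In both cases of the theorem, $\lambda_n\to0$, $n\lambda_n^{\alpha+p}\to\infty$, and $\liminf_n n\lambda_n^{\beta+p}>0$. The right-hand side of (6), which does not depend on $P$, therefore has limit superior $O(1/\tau)$. Since $a_n\asymp\lambda_n^{\beta-\gamma}$, statement (7) follows. □

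This completes the proof of the main theorem.

### Faster Upper Rates

The rest of the paper concerns only Theorem 3.3. We reduce the first term in (6) by multiplying operators built from independent blocks of the sample. Products of this kind appear in the golfing scheme of Gross [6], and inequality (14) below is a variant of the non-commutative union bound, see [5, 12].

Fix $P\in\mathfrak P$ and $\lambda>0$, put $\kappa:=A^2\lambda^{-\alpha}$, and keep the ONB $(\phi_j)_{j\ge1}$. On $\ell_2$ define

$$\Delta_D:=\big(\delta_D(\phi_i\phi_j)\big)_{i,j\ge1},\qquad M_D:=I+\Delta_D,\qquad\xi_D:=\big(\delta_D((y-f_{P,\lambda})\phi_i)\big)_{i\ge1}.$$

The symmetric matrix $\Delta_D$ is Hilbert–Schmidt because $K_\lambda(x)\le k(x,x)/\lambda$ is bounded. Equation (10) says that $M_Dc=\xi_D$. For a fixed $v\in\ell_2$ and $f=\sum_jv_j\phi_j$ we have

$$\langle v,M_Dv\rangle=\frac1n\sum_{l=1}^nf(x_l)^2+\lambda\|f\|_H^2\ge0,\qquad\mathbb E\langle v,M_Dv\rangle=\|v\|^2.\tag{12}$$

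Since $(\Delta_Dv)_i=\delta_D(\phi_if)$, it follows from (2), (5), and Lemma 4.1(iii) that

$$\mathbb E\|\Delta_Dv\|^2\le\frac\kappa n\|v\|^2,\qquad\mathbb E\|\Delta_D\|_{\mathrm{HS}}^2\le\frac{\kappa\mathcal N_\lambda}n,\qquad\mathbb E\|\xi_D\|^2\le\frac{V_\lambda}n.\tag{13}$$

The same statements hold for every subsample, with $n$ replaced by its size.

**4.3 Lemma (Product of Blocks)**
*For every integer $1\le m\le n$, we have $M_D\succeq\frac1{8m}I$ with probability at least $1-4\mathcal N_\lambda(2m\kappa/n)^m$.*

*Proof.* Take disjoint blocks $D_1,\dots,D_m$ of $D$, each of size $b:=\lfloor n/m\rfloor\ge n/(2m)$. Let $Q_l$ be the positive part of the self-adjoint operator $I-M_{D_l}=-\Delta_{D_l}$. Since $M_{D_l}\succeq0$, the spectral theorem gives

$$0\preceq Q_l\preceq I,\qquad I-Q_l\preceq M_{D_l},\qquad Q_l^2\preceq\Delta_{D_l}^2.$$

Put $\Pi_0:=I$ and $\Pi_l:=Q_l\Pi_{l-1}$. By (13), $\mathbb E\|\Pi_1\|_{\mathrm{HS}}^2\le\kappa\mathcal N_\lambda/b$. For $l\ge2$ the columns of $\Pi_{l-1}$ are independent of $D_l$, so (13) also gives $\mathbb E\|\Pi_l\|_{\mathrm{HS}}^2\le(\kappa/b)\,\mathbb E\|\Pi_{l-1}\|_{\mathrm{HS}}^2$. By Markov's inequality, $\|\Pi_m\|_{\mathrm{HS}}\le1/2$ with the asserted probability.

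For $0\preceq Q\preceq I$, expanding both sides shows that

$$\|(I-Q)v+Qu\|^2=\langle v,(I-Q)v\rangle+\langle u,Qu\rangle-\langle v-u,Q(I-Q)(v-u)\rangle,$$

and this is at most $\langle v,(I-Q)v\rangle+\|u\|^2$. We apply this bound to $v-\Pi_lv=(I-Q_l)v+Q_l(v-\Pi_{l-1}v)$. Induction and (12) yield

$$\|v-\Pi_mv\|^2\le\sum_{l=1}^m\langle v,M_{D_l}v\rangle\le\frac nb\langle v,M_Dv\rangle\le2m\langle v,M_Dv\rangle\tag{14}$$

for all $v\in\ell_2$. If $\|\Pi_m\|_{\mathrm{HS}}\le1/2$, the left-hand side is at least $\|v\|^2/4$. □

**4.4 Lemma (Estimation Error with Blocks)**
*Let $n\ge2$, and let $1\le m\le n$ be an integer with $8m\kappa\le n$. For all $r>0$,*

$$P^n\big(\|f_{D,\lambda}-f_{P,\lambda}\|_{H_\lambda}>r\big)\le4\mathcal N_\lambda\Big(\frac{2m\kappa}n\Big)^m+\frac{288\,mV_\lambda}{nr^2}.\tag{15}$$

*Proof.* Split $D$ into two parts $D'$ and $D''$, each of size at least $n/3$. Then $M_{D''}\preceq3M_D$ by (12). On the event of Lemma 4.3 we thus have $\|M_D^{-1}\|\le8m$ and

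$$\|M_D^{-1}M_{D''}^{1/2}\|^2=\|M_D^{-1}M_{D''}M_D^{-1}\|\le24m.$$

Writing $\xi_{D'}=M_{D''}\xi_{D'}-\Delta_{D''}\xi_{D'}$, we obtain on this event

$$\|M_D^{-1}\xi_{D'}\|^2\le48m\,\langle\xi_{D'},M_{D''}\xi_{D'}\rangle+128m^2\,\|\Delta_{D''}\xi_{D'}\|^2.$$

Since $D'$ and $D''$ are independent, (12) and (13) bound the expectation of the right-hand side by

$$\Big(48m+128m^2\,\frac{3\kappa}n\Big)\frac{3V_\lambda}n\le\frac{288\,mV_\lambda}n.$$

The same holds with $D'$ and $D''$ exchanged. The vector $c=M_D^{-1}\xi_D$ is a convex combination of $M_D^{-1}\xi_{D'}$ and $M_D^{-1}\xi_{D''}$ with deterministic weights. Convexity of the squared norm, Markov's inequality, and Lemma 4.3 now give (15). □

*Proof of Theorem 3.3.* Let $\lambda=\lambda_n$ and $r^2=\tau\lambda_n^\beta/4$ with $\tau\ge4B$. By (11) and $a_n\asymp\lambda_n^{\beta-\gamma}$, it suffices to choose $m$ such that $m\kappa/n\to0$, the first term of (15) tends to zero, and the second is $O(1/\tau)$. By Lemma 4.1(iv), the second term is

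$$O\Big(\frac m\tau\Big(\frac1{n\lambda_n^{\beta+p}}+\frac1{n\lambda_n^\alpha}\Big)\Big).\tag{16}$$

All implied constants here and below are uniform over $\mathfrak P$.

In case (i), take $m:=\lceil\log n\rceil$. Since $n\lambda_n^\alpha\asymp\log^\rho n$ with $\rho>1$, we have $m\kappa/n\to0$. Because $\beta+p\le\alpha$, the quantity (16) also tends to zero. Moreover, $\mathcal N_{\lambda_n}=O(n)$, so the first term of (15) is $O(n4^{-m})=o(1)$.

In case (ii), put $\varepsilon:=\beta+p-\alpha>0$ and fix an integer $m>p/\varepsilon$. Then $\kappa/n\asymp\lambda_n^\varepsilon\to0$, and the first term of (15) is $O(\lambda_n^{m\varepsilon-p})=o(1)$. Since $n\lambda_n^{\beta+p}\asymp1$, the quantity (16) is $O(1/\tau)$. □
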